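# A Direct Proof of Soundness and Completeness for Prophecy-Based Verification of Message-Passing Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Nagatomi, Katsura, Kobayashi, Matsushita and Sakayori: a well-typed program in their language of FIFO multi-producer, single-consumer channels cannot fail if and only if its prophecy-based translation into constrained Horn clauses (CHCs) is satisfiable. The original proof passes through an instrumented semantics, an annotation of whole executions and a reordering of resolution proofs. Our proof needs none of these. It works on ordinary configurations, with one equation per channel, and rests on two observations. The timestamps seen by a receiver can always be lowered, which gives soundness. The communication with the least timestamp can always be executed, which gives completeness.

## 1 Introduction

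We give a simpler correctness proof for the reduction of Nagatomi et al. [10] from the safety of message-passing programs to CHC solving. Their reduction represents each end of a channel by a *prophecy*, a list of future messages with timestamps, so that threads can be translated separately. Their main theorem says that nothing is lost: a well-typed program can fail exactly when its clauses are contradictory.

The difficulty is that a derivation of a contradiction is a tree whose branches rely on guesses about one another, whereas an execution is a sequence of steps on shared queues. The proof in [10] connects the two through a second operational semantics that carries prophecies and clocks. We show that they can be connected directly.

To see how, consider the following failing program.

```
let (s, r) = channel();
s.send(5);  s.send(7);
r.recv();   r.recv();
fail
```

In the translation, channel creation guesses a list with increasing stamps and gives it to both `s` and `r`. A send at time $\tau$ removes an entry stamped $\tau$ from the front of the sender's list. A receive at time $\tau$ removes an entry stamped *less than* $\tau$ from the front of the receiver's list. The time of a thread never decreases. We find a suitable guess by undoing the execution one step at a time.

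| Just before | Time | List for `s` | List for `r` |
|---|---|---|---|
| `fail` | $0$ | $[\,]$ | $[\,]$ |
| second receive | $0$ | $[\,]$ | $[(-1,7)]$ |
| first receive | $0$ | $[\,]$ | $[(-1,5);(-1,7)]$ |
| second send | $-1$ | $[(-1,7)]$ | $[(-1,5);(-1,7)]$ |
| first send | $-2$ | $[(-2,5);(-1,7)]$ | $[(-2,5);(-1,7)]$ |

When we undo a receive, we do not yet know when its message was sent, so we give it a provisional stamp. When we later undo the send, we lower that stamp as far as necessary. This cannot harm the receiver, which only asks that the stamp be small enough. Thus a failing execution yields a derivation.

Conversely, given a derivation for each running thread, consider the thread whose next communication has the least time $\tau$. No message that is still to be sent has a stamp below $\tau$. If this thread receives, its message has a stamp below $\tau$, so it is already in the queue. If it sends, its message is the first one outstanding on that channel. In either case we can execute the step and continue with smaller derivations.

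Our contributions are the following.

- A self-contained proof of the soundness and completeness theorem of [10], for the same language and the same translation. It consists of one definition, two lemmas and one induction for each direction.
- A quantitative form of the theorem, which comes at no extra cost: for a well-typed program that can fail, a smallest derivation of failure and a shortest failing execution have the same size, up to the final step.

Sections 2 and 3 recall the language and the translation, and Section 4 contains the proof. Section 5 compares it with the original proof and states the quantitative form. Section 6 covers related work, and Section 7 concludes.

## 2 Target Language

This section recalls the language of [10]. We write $\tilde a$ for a sequence, $[\,]$ for the empty list, $::$ for cons and $\cdot$ for concatenation.

### 2.1 Syntax and Types

**Syntax.** A program $(D,f_0(\tilde a_0))$ consists of a finite set $D$ of definitions $f(\tilde x)=M$ and a main call. Expressions $a$, calls $K$ and statements $M$ are given by

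$$
\begin{aligned}
a &::= n \mid x \mid a_1\ \mathit{op}\ a_2 \qquad\qquad K ::= g(\tilde a)\\
M &::= \mathtt{fail}\mid ()\mid K \mid \mathtt{if}\ a\ \mathtt{then}\ K_1\ \mathtt{else}\ K_2 \mid \mathtt{spawn}(K_1);K_2\\
&\quad\mid\ \mathtt{new}\ y,z\ \mathtt{in}\ K \mid \mathtt{let}\ y=\mathtt{clone}\ z\ \mathtt{in}\ K\\
&\quad\mid\ \mathtt{send}\ a\ \mathtt{to}\ z;K\mid \mathtt{let}\ y=\mathtt{recv}\ z\ \mathtt{in}\ K .
\end{aligned}
$$

Each $\mathit{op}$ denotes a function $\mathbb Z^2\to\mathbb Z$, the same in programs and in clauses. We identify a closed integer expression with its value, and false and true with $0$ and $1$. Bound variables are distinct from parameters.

**Typing.** Each parameter is an integer, a sender or a receiver. The type system of [10] is linear in channels. It divides the channel variables among the arguments of a call and between the two sides of a spawn, and it allows them to be dropped only at $\mathtt{fail}$ and $()$. We use only the following two properties, which are read off its rules.

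- **(T1)** Calls respect the types of parameters. Operands, conditions and messages are integers. The operations $\mathtt{send}$ and $\mathtt{clone}$ act on senders, and $\mathtt{recv}$ acts on receivers. The statement $\mathtt{new}$ binds a sender $y$ and a receiver $z$, $\mathtt{clone}$ binds a sender, and $\mathtt{recv}$ binds an integer. The arguments $\tilde a_0$ of the main call are closed integer expressions.
- **(T2)** In a body other than $\mathtt{fail}$ and $()$, each channel variable in scope, whether a parameter or newly bound, occurs exactly once among the arguments of $K$. For $\mathtt{if}$, this holds for each of $K_1$ and $K_2$. For $\mathtt{spawn}$, it holds for $K_1$ and $K_2$ taken together.

### 2.2 Operational Semantics

A *thread* $\theta$ is a call $f(\tilde v)$ whose arguments are integers and channel names. Its *statement* is the body of $f$ with $\tilde v$ substituted for the parameters.

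A *configuration* is a pair $C=(\mathcal T,\mathcal Q)$, where $\mathcal T$ is a finite multiset of threads. The map $\mathcal Q$ assigns to each receiver name $r$ a pair $(S,q)$, consisting of the set of sender names for $r$ and a queue of integers. The initial configuration is $C_0=(\{f_0(\tilde a_0)\},\emptyset)$.

If some thread has statement $\mathtt{fail}$, there is a step $C\Longrightarrow\mathtt{fail}$. Every other step replaces one thread by its *successors*, as follows.

| Statement | Successors | Effect on $\mathcal Q$ |
|---|---|---|
| $()$ | none | none |
| $K$ | $K$ | none |
| $\mathtt{if}\ n\ \mathtt{then}\ K_1\ \mathtt{else}\ K_2$ | $K_1$ if $n\ne0$, otherwise $K_2$ | none |
| $\mathtt{spawn}(K_1);K_2$ | $K_1$ and $K_2$ | none |
| $\mathtt{new}\ y,z\ \mathtt{in}\ K$ | $[s/y,r/z]K$, with $s,r$ fresh | add $r\mapsto(\{s\},[\,])$ |
| $\mathtt{let}\ y=\mathtt{clone}\ s\ \mathtt{in}\ K$ | $[s'/y]K$, with $s'$ fresh | add $s'$ to the set containing $s$ |
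| $\mathtt{send}\ n\ \mathtt{to}\ s;K$ | $K$ | append $n$ to the queue of the receiver of $s$ |
| $\mathtt{let}\ y=\mathtt{recv}\ r\ \mathtt{in}\ K$ | $[n/y]K$ | the queue of $r$ must be $n::q$, and becomes $q$ |

We call the steps for plain calls, $\mathtt{if}$, $\mathtt{spawn}$, $\mathtt{new}$ and $\mathtt{clone}$ *silent*.

A step for $()$ only deletes a finished thread. Keeping that thread disables no other step, and does not affect freshness, since its names remain in $\mathcal Q$ anyway. Hence deleting these steps from a failing execution leaves a failing execution, and **we omit the rule for $()$ from now on**.

The following ownership property holds for $C_0$, and each remaining step between configurations preserves it by (T1) and (T2).

- **(O)** Threads are well-typed calls. The names in $\mathcal T$ are exactly the receivers and senders listed in $\mathcal Q$. Each name is listed once in $\mathcal Q$ and occurs once in $\mathcal T$.

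We consider only configurations that satisfy (O). In them, silent steps and sends are always enabled.

## 3 Reduction to CHC Solving

This section recalls the translation of [10] and states the theorem.

### 3.1 Preliminary: CHCs

A CHC is a universally quantified implication $H\Leftarrow A_1\wedge\dots\wedge A_m\wedge\varphi$. The $A_i$ are atoms, $\varphi$ is a constraint over integers, pairs and lists, and $H$ is an atom or $\bot$. A clause with head $\bot$ is a *goal clause*. A system of CHCs is *satisfiable* if some interpretation of its predicates makes every clause true.

A *derivation* is a finite tree built from ground instances of non-goal clauses whose constraints are true. The derivable atoms satisfy the non-goal clauses. By induction on derivations, they also belong to every interpretation that satisfies those clauses (cf. [11]). Consequently, a system whose only goal clause is $\bot\Leftarrow A$ is unsatisfiable if and only if some ground instance of $A$ is derivable.

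### 3.2 Translation from Target Language to CHCs

**Translation of types.** Integers keep their sort. Senders and receivers become *prophecies*, which are lists of integer pairs (*stamp*, *value*). A function $f(\tilde x)$ becomes a predicate $F(b,t,\tilde x)$ with two more integer arguments, the *flag* $b$ and the *time* $t$. Likewise $g$ becomes $G$, and so on.

**Translation of programs.** Let $\mathit{empty}(\tilde x)$ say that every sender among $\tilde x$ equals $[\,]$. The system $[\![D,f_0(\tilde a_0)]\!]$ contains the clauses

$$
\begin{array}{lll}
\text{(Goal)} & \bot\Leftarrow F_0(1,t,\tilde a_0), &\\
\text{(Stop)} & F(0,t,\tilde x)\Leftarrow \mathit{empty}(\tilde x) & \text{for every } f,\\
\text{(Fail)} & F(1,t,\tilde x)\Leftarrow \mathit{empty}(\tilde x) & \text{if the body of } f \text{ is } \mathtt{fail}.
\end{array}
$$

The clause that [10] gives for the body $()$ coincides with (Stop). The system also contains

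$$
\begin{aligned}
&\mathrm{Sorted}([\,])\Leftarrow\top,\qquad \mathrm{Sorted}([(t,n)])\Leftarrow\top,\\
&\mathrm{Sorted}((t,n)::(t',n')::l)\Leftarrow t<t'\wedge\mathrm{Sorted}((t',n')::l),\\
&\mathrm{Merge}([\,],[\,],[\,])\Leftarrow\top,\\
&\mathrm{Merge}(p::l_1,l_2,p::l)\Leftarrow\mathrm{Merge}(l_1,l_2,l),\\
&\mathrm{Merge}(l_1,p::l_2,p::l)\Leftarrow\mathrm{Merge}(l_1,l_2,l).
\end{aligned}
$$

By induction on $l$, the atom $\mathrm{Sorted}(l)$ is derivable exactly when the stamps of $l$ strictly increase, in which case we call $l$ *sorted*. Likewise, $\mathrm{Merge}(l_1,l_2,l)$ is derivable exactly when $l$ is an interleaving of $l_1$ and $l_2$. In derivations we therefore treat these two predicates as constraints.

**Translation of statements.** Every other definition $f(\tilde x)=M$ contributes a clause $F(b,t,\tilde x)\Leftarrow B$, or two clauses in the case of $\mathtt{if}$. Here $K=g(\tilde a)$ and $K_i=g_i(\tilde a_i)$.

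| Clause | $M$ | $B$ |
|---|---|---|
| (Call) | $K$ | $G(b,t,\tilde a)$ |
| (If) | $\mathtt{if}\ a\ \mathtt{then}\ K_1\ \mathtt{else}\ K_2$ | $a\neq0\wedge G_1(b,t,\tilde a_1)$, and separately $a=0\wedge G_2(b,t,\tilde a_2)$ |
| (Spawn) | $\mathtt{spawn}(K_1);K_2$ | $G_1(b_1,t,\tilde a_1)\wedge G_2(b_2,t,\tilde a_2)\wedge b=(b_1\vee b_2)$ |
| (New) | $\mathtt{new}\ y,z\ \mathtt{in}\ K$ | $G(b,t,\tilde a)\wedge y=z\wedge\mathrm{Sorted}(y)$ |
| (Clone) | $\mathtt{let}\ y=\mathtt{clone}\ z\ \mathtt{in}\ K$ | $G(b,t,[z'/z]\tilde a)\wedge\mathrm{Merge}(y,z',z)$ |
| (Send) | $\mathtt{send}\ a\ \mathtt{to}\ z;K$ | $G(b,\tau,[z'/z]\tilde a)\wedge z=(\tau,a)::z'\wedge t\le\tau$ |
| (Recv) | $\mathtt{let}\ y=\mathtt{recv}\ z\ \mathtt{in}\ K$ | $G(b,\tau,[z'/z]\tilde a)\wedge z=(\sigma,y)::z'\wedge\sigma<\tau\wedge t\le\tau$ |

By induction on derivations, every derivable atom has flag $0$ or $1$. The *size* of a derivation is the number of uses of clauses from this table.

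### 3.3 Properties of the Translation

**Theorem 1 (Soundness and Completeness [10]).** *Let $(D,f_0(\tilde a_0))$ be a well-typed program. Then $[\![D,f_0(\tilde a_0)]\!]$ is a well-sorted system of CHCs, and it is satisfiable if and only if there is no execution $C_0\Longrightarrow^*\mathtt{fail}$.*

The proof occupies the next section. We extend the notion of a derivation of failure from the main call to an arbitrary configuration, and call the result a certificate. We then show that a configuration can fail exactly when it has a certificate.

## 4 Proof of Soundness and Completeness

### 4.1 Certificates

Let $\rho$ map channel names to prophecies. For a thread $\theta=f(\tilde v)$, we write $\theta\langle b,t,\rho\rangle$ for the ground atom $F(b,t,\rho\tilde v)$, where $\rho\tilde v$ replaces each name in $\tilde v$ by its prophecy.

By (O), changing $\rho$ at one name changes only one argument of one thread. So the clauses of the preceding table derive $\theta\langle b,t,\rho\rangle$ in exactly the following ways. Here $\theta'$, or $\theta_1$ and $\theta_2$, are the successors of $\theta$ from Section 2.2, and in the last row $\theta'$ is the successor on receiving $n$.

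| Step of $\theta$ | Premises | Condition |
|---|---|---|
| call, if | $\theta'\langle b,t,\rho\rangle$ | none |
| spawn | $\theta_1\langle b_1,t,\rho\rangle$ and $\theta_2\langle b_2,t,\rho\rangle$ | $b=(b_1\vee b_2)$ |
| new $s,r$ | $\theta'\langle b,t,\rho[s\mapsto l,r\mapsto l]\rangle$ | $l$ is sorted |
| clone $s$ as $s'$ | $\theta'\langle b,t,\rho[s\mapsto l,s'\mapsto l']\rangle$ | $\rho(s)$ is an interleaving of $l$ and $l'$ |
| send $n$ to $s$ | $\theta'\langle b,\tau,\rho[s\mapsto l]\rangle$ | $\rho(s)=(\tau,n)::l$ and $t\le\tau$ |
| receive from $r$ | $\theta'\langle b,\tau,\rho[r\mapsto l]\rangle$ | $\rho(r)=(\sigma,n)::l$, $\sigma<\tau$ and $t\le\tau$ |

**Definition 2.** A *certificate* for $(\mathcal T,\mathcal Q)$ consists of a map $\rho$ from its names to prophecies and, for each thread $\theta$ of $\mathcal T$ counted with multiplicity, a derivation of an atom $\theta\langle b_\theta,t_\theta,\rho\rangle$. We require that some $b_\theta$ is $1$ and that, whenever $\mathcal Q(r)=(S,q)$,

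$$\rho(r)=u\cdot w, \tag{$\star$}$$

where the list of values of $u$ is $q$, and $w$ is a sorted interleaving of the lists $\rho(s)$ for $s\in S$. The *size* of a certificate is the total size of its derivations.

Thus $u$ holds the queued messages, and $w$ holds those still to be sent. Condition $(\star)$ says nothing about the stamps in $u$ or about the times of the threads.

**Lemma 3 (Timestamps).** *Suppose that $F(b,t,\tilde v)$ has a derivation.*

1. *Every stamp in a sender argument is at least $t$.*
2. *If we lower $t$, or any stamps in receiver arguments, the resulting atom has a derivation of the same size.*

*Proof.* We use induction on the derivation. In (Stop) and (Fail), the sender arguments are empty, and neither $t$ nor the receiver arguments are constrained. So suppose that the last clause is another one.

(1) Every premise has time at least $t$. By (T2), each entry of a sender argument reappears in a sender argument of a premise, where the induction hypothesis applies. The only exception is the entry removed by (Send), whose stamp is $\tau\ge t$.

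(2) The time $t$ is either copied to the premises or occurs only in $t\le\tau$. A stamp in a receiver argument is either copied to a receiver argument of a premise or occurs only as $\sigma$ in $\sigma<\tau$. Lowering preserves these inequalities. So we apply the induction hypothesis to the premises and use the same clause again. ∎

The next lemma handles the silent steps in both directions at once.

**Lemma 4 (Silent steps).** *Let $C\Longrightarrow C'$ be a silent step of a thread $\theta$. Then $C'$ has a certificate of size $k$ if and only if $C$ has a certificate of size $k+1$ in which the derivation for $\theta$ does not end with (Stop).*

*Proof.* We keep the derivations of the other threads, and add or remove the last clause in the derivation for $\theta$. Before adding (Spawn), we lower the times of its two premises to their minimum, using Lemma 3(2). The flag of $\theta$ is $1$ exactly when the flag of one of its successors is $1$. It remains to relate the maps $\rho$ for $C$ and $\rho'$ for $C'$, and to check $(\star)$.

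- *Case call, if or spawn.* We take $\rho=\rho'$, and $\mathcal Q$ does not change.
- *Case new.* The map $\rho$ is $\rho'$ without the fresh names $s$ and $r$. For the new entry $r\mapsto(\{s\},[\,])$, condition $(\star)$ says that $\rho'(r)$ and $\rho'(s)$ are the same sorted list. This is exactly the condition of (New).
- *Case clone.* The maps agree except at $s$ and the fresh name $s'$. Let $L$ be the family of prophecies of the other senders of this channel. A list $w$ interleaves $\rho'(s)$, $\rho'(s')$ and $L$ if and only if it interleaves $m$ and $L$ for some interleaving $m$ of $\rho'(s)$ and $\rho'(s')$. From $C$ to $C'$, clause (Clone) supplies $m=\rho(s)$. From $C'$ to $C$, we define $\rho(s)=m$. ∎

### 4.2 Proof of Soundness

**Theorem 5.** *If $C$ reaches $\mathtt{fail}$ in $k+1$ steps, then $C$ has a certificate of size $k$.*

*Proof.* We use induction on $k$. If $k=0$, some thread has statement $\mathtt{fail}$. Give each sender the empty prophecy, and give each receiver its queue with arbitrary stamps. Use (Fail) for the failing thread and (Stop) for all others. Then $(\star)$ holds with $w=[\,]$.

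For $k>0$, let $C\Longrightarrow C'$ be the first step, made by $\theta$. By the induction hypothesis, $C'$ has a certificate of size $k-1$, with map $\rho'$. If the step is silent, we apply Lemma 4. Otherwise, let $\theta'\langle b,t,\rho'\rangle$ be the atom derived for the successor of $\theta$.

- *Case: $\theta$ receives $n$ from $r$.* Put $\rho=\rho'[r\mapsto(t-1,n)::\rho'(r)]$. Clause (Recv), with $\sigma=t-1$ and $\tau=t$, derives $\theta\langle b,t,\rho\rangle$. In passing from $C'$ to $C$, the list $u$ and the queue both gain a first element with value $n$, so $(\star)$ holds.

- *Case: $\theta$ sends $n$ to $s$.* Let $r$ be the receiver of $s$. Its queue in $C'$ ends with $n$, so $(\star)$ has the form
  $$\rho'(r)=\bigl(u\cdot[(\sigma,n)]\bigr)\cdot w .$$
  Choose an integer $\tau\le\min(\sigma,t)$ that is smaller than every stamp in $w$. By Lemma 3(2), we may lower $\sigma$ to $\tau$ in the atom of the thread that owns $r$, and lower $t$ to $\tau$ in the atom of $\theta'$. (These may be the same thread.) The result is still a certificate, because $(\star)$ ignores times and queued stamps. So we may assume that $\sigma=t=\tau$.

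  Now put $\rho=\rho'[s\mapsto(\tau,n)::\rho'(s)]$. Clause (Send) derives $\theta\langle b,\tau,\rho\rangle$. Moreover, $\rho(r)=u\cdot((\tau,n)::w)$. The values of $u$ form the queue of $r$ in $C$, and $(\tau,n)::w$ is a sorted interleaving of the senders' prophecies under $\rho$. So $(\star)$ holds.

In both cases we have added one clause and kept the flags, so $C$ has a certificate of size $k$. ∎

### 4.3 Proof of Completeness

**Theorem 6.** *If $C$ has a certificate of size $k$, then $C$ reaches $\mathtt{fail}$ in at most $k+1$ steps.*

*Proof.* We use induction on $k$. It suffices to show that either $C\Longrightarrow\mathtt{fail}$, or $C$ steps to a configuration with a certificate of size $k-1$.

Call a thread *active* if its derivation does not end with (Stop). There is an active thread, because some flag is $1$. If some derivation ends with (Fail), then $C\Longrightarrow\mathtt{fail}$. If an active thread has a silent step, we take it and apply Lemma 4.

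Otherwise, the derivation of every active thread $\eta$ ends with (Send) or (Recv). Let $\tau_\eta$ be the time of its premise. Choose an active thread $\theta$ for which $\tau=\tau_\theta$ is least.

We claim that every stamp in every sender's prophecy is at least $\tau$. By (O), each sender belongs to some thread $\eta$. If $\eta$ is inactive, the prophecy is empty. If $\eta$ is active, its last clause still applies when the time of the conclusion is raised to $\tau_\eta$. So Lemma 3(1) shows that the stamps are at least $\tau_\eta\ge\tau$.

Let $r$ be the receiver of the channel on which $\theta$ communicates, and write $\rho(r)=u\cdot w$ as in $(\star)$. By the claim, all stamps in $w$ are at least $\tau$.

- *Case (Recv).* We have $\rho(r)=(\sigma,n)::l$ with $\sigma<\tau$. This first entry cannot lie in $w$, so it lies in $u$, and the queue of $r$ begins with $n$. Let $\theta$ receive $n$, and put $\rho'=\rho[r\mapsto l]$. Then $(\star)$ holds with the first entry of $u$ removed.

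- *Case (Send).* We have $\rho(s)=(\tau,n)::l$, where $\theta$ sends $n$ to $s$. This entry occurs in $w$, whose stamps strictly increase and are at least $\tau$. So it is the first entry of $w$. Thus $w=(\tau,n)::w'$, where $w'$ is a sorted interleaving of $l$ and the prophecies of the other senders of $r$. Let $\theta$ send $n$, and put $\rho'=\rho[s\mapsto l]$. Then $(\star)$ holds in the form $\rho'(r)=(u\cdot[(\tau,n)])\cdot w'$.

In both cases, the premise of the derivation for $\theta$ is $\theta'\langle b_\theta,\tau,\rho'\rangle$, where $\theta'$ is the successor. The atoms of the other threads are unchanged. Removing this last clause therefore gives a certificate of size $k-1$ for the new configuration. ∎

*Proof of Theorem 1.* Give each program variable the translation of its type, give flags, times and stamps the integer sort, and give $z'$ the sort of $z$. By (T1), every clause is then well-sorted.

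The configuration $C_0$ has one thread and no channels. A certificate for it is therefore just a derivation of $F_0(1,t,\tilde a_0)$ for some $t$. By Section 3.1, such a derivation exists exactly when the system is unsatisfiable. By Theorems 5 and 6, it exists exactly when $C_0\Longrightarrow^*\mathtt{fail}$. ∎

## 5 Discussion

### 5.1 Comparison with the Original Proof

The table lists what each proof has to set up.

| | [10, Appendix B] | This paper |
|---|---|---|
| Intermediate semantics | ten rules on five-component configurations | none |
| Invariant | four well-formedness conditions, one with six parts, and a true flag | (O), $(\star)$ and a true flag |
| Soundness | annotate a whole execution, then simulate it by resolution | induction on the execution |
| Completeness | reorder a resolution sequence, simulate it, then erase annotations | induction on size |
| Lemmas | seven | two |

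The saving comes from Lemma 3. The invariant of [10] keeps the whole of each receiver's prophecy sorted and records the time of the last send on each channel. The stamps are fixed in advance, from the entire execution. By Lemma 3(2), we can leave queued stamps unconstrained and correct each one when its send is undone. The third and fourth rows of the table in Section 1 show certificates whose receiver prophecy is not sorted.

In the other direction, Lemma 3(1) identifies an executable step from the last clauses of the current derivations alone. No global schedule has to be constructed or maintained.

We have not treated the variants that [10, Section 5] discusses informally, namely other buffering disciplines and deadlock freedom. They are not part of Theorem 1.

### 5.2 Length of Failing Executions

**Corollary 7.** *Suppose that a well-typed program can fail, and let $k$ be the least size of a derivation of an atom $F_0(1,t,\tilde a_0)$, over all $t$. Then a shortest failing execution has exactly $k+1$ steps.*

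*Proof.* A shortest failing execution has no step for $()$, by Section 2.2. It has at least $k+1$ steps by Theorem 5, and at most $k+1$ steps by Theorem 6. ∎

## 6 Related Work

The language, the translation and Theorem 1 are due to Nagatomi et al. [10], whose proof is the only earlier one that we know. We use none of their lemmas, but we keep three of their ideas: a receiver's prophecy combines the queue with the senders' prophecies, some thread must carry a true flag, and communications should be executed in timestamp order. What we add is the weaker invariant $(\star)$, the backward construction by lowering stamps, and the local argument that replaces their linearization.

The translation in [10] builds on RustHorn by Matsushita et al. [9], which applies prophecies to mutable references in sequential programs. Prophecy variables go back to Abadi and Lamport [1]. Lynch and Vaandrager [8] relate them to backward simulations, and Theorem 5 is an argument of that backward kind.

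The overall shape of our proof is borrowed from non-idempotent intersection types; see Bernadet and Graham-Lengrand [2] and Bucciarelli et al. [5]. There, typability is shown to characterize termination by pulling a derivation back along reductions and by shrinking it along reductions. Theorems 5 and 6 play these two roles. The part specific to message passing is the treatment of stamps and queues.

The inequalities in (Send) and (Recv) are a form of Lamport's clock condition [7]. Processing the event with the least timestamp first is a standard principle of discrete-event simulation; see Chandy and Misra [6] for the distributed setting. Brock and Ackerman [3] showed that untimed channel histories lose causal information, and Broy and Stølen [4] treat this anomaly using timed streams.

## 7 Conclusion

We reproved the soundness and completeness of the prophecy-based translation of well-typed message-passing programs into CHCs. A configuration can fail exactly when its threads have derivations, one of them flagged as failing, whose prophecies agree with the queues. Lowering stamps carries such derivations backward along any step, and choosing the earliest communication carries them forward to a failure.
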